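# Only one convex data depth gives a coherent $Q$ index

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quality index $Q(F,G)$ of Liu and Singh exceeds $1/2$ when $G$ lies deeper in $F$ than $F$ itself does. The one-sided minimum, product and sum tests presuppose that $Q(F,G)$ and $Q(G,F)$ cannot both exceed $1/2$. We determine when this is true. Among continuous, similarity invariant depths with convex central regions and no ties, exactly one ranking has this property in each dimension. It is the halfspace ranking on the line, and in higher dimensions its contours follow a weighted Gauss curvature flow. For every other such depth there are two finite normal mixtures, each deeper than the other, against which the three tests have limiting power zero. In each dimension $d\ge2$, a single pair of distributions defeats all affine invariant convex depths at once. For the exceptional depth, the $Q$ statistic with a natural tie-breaking rule has exactly the Mann–Whitney null law, and a quadratic variant of the minimum statistic is consistent against every pair of distinct densities.

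## 1 Introduction

Let $X_1,\dots,X_m\sim F$ and $Y_1,\dots,Y_n\sim G$ be independent samples in $\mathbb R^d$, and consider testing $H_0:F=G$ against $H_1:F\ne G$. A data depth $D(x;F)$ orders points from the center outward [15] and so makes rank methods available. Liu and Singh [9] introduced the depth rank and the quality index
$$R(y;F)=F\{x:D(x;F)\le D(y;F)\},\qquad Q(F,G)=\int R(y;F)\,dG(y).$$
In the absence of ties $Q(F,F)=1/2$. A value above $1/2$ is read as saying that $G$ is the more concentrated population. The $Q$ statistic $Q(F_m,G_n)$ is the version computed from the empirical distributions.

Its null behavior was studied by Zuo and He [14], Gnettner et al. [7] and Gao et al. [6]. The expansions in [6] are intended to support more powerful tests that combine $Q(F_m,G_n)$ with $Q(G_n,F_m)$. Besides the two-sided maximum statistic [12], these are the minimum, product and sum statistics of Chen et al. [3, 4], which reject when the minimum, product or sum of the two indices is small. Such tests need the indices to move in the right direction under $H_1$. For the sum this means
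$$Q(F,G)+Q(G,F)\le1. \tag{1}$$
All three tests, and the interpretation of $Q$ itself, need at least
$$\min\{Q(F,G),Q(G,F)\}\le 1/2. \tag{2}$$
We call a depth *coherent* if (2) always holds.

Gnettner et al. [7, Theorem 2.6] proved the sample form of (1) for the univariate halfspace depth, and they report that it usually holds in simulations. Chen et al. [4, Assumption 5] obtain consistency by assuming the required behavior under $H_1$. However, the simulations of Shen et al. [11] show the Mahalanobis pair of indices moving in many directions. A failure can also be checked by hand. Rank points on the line by distance from the mean, and take $F=0.6\delta_0+0.4\delta_1$ and $G=(\delta_{-0.1}+\delta_{0.1})/2$. Then $Q(F,G)=0.7$ and $Q(G,F)=0.6$.

This leads to three questions.

- Is there a coherent depth with convex central regions when $d\ge2$?
- Which depths are coherent, and can one of them be affine invariant?
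- Can a $Q$-type statistic have a distribution-free null limit and detect every alternative?

We answer all three. The main result is Theorem 2: under natural assumptions (1) and (2) are equivalent, and they hold for just one ranking. Its contours are those of the Gauss mass transport, which Bogachev and Kolesnikov [2] constructed for a different purpose. The proof uses a fixed point argument to make an arbitrary depth produce prescribed polytopes as central regions. It then shows that coherence forces the masses at the vertices to be the external angles. That step is inspired by the normal cone argument of Gul and Pesendorfer [8] in random choice theory, and the last step adapts Minty's device for monotone operators [10].

Section 2 gives the construction, assumptions, theorems, examples and sample variants. Section 3 is a short discussion. All proofs are in the Appendix.

## 2 Coherence of the $Q$ index

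Let $\mathcal A$ be the class of absolutely continuous distributions on $\mathbb R^d$, $d\ge 1$. Let $\mathcal M\subset\mathcal A$ be the finite mixtures of nondegenerate normal distributions. Write $\sigma$ for the uniform distribution on the unit sphere $S^{d-1}$. Throughout, $U\sim\sigma$ and $T,T'\sim\mathrm{Unif}(0,1)$ are independent.

For a nonempty compact convex set $K$, let $h_K(u)=\max_{z\in K}u\cdot z$. The maximizer $x(K,u)=\nabla h_K(u)$ is unique for $\sigma$-almost every $u$. The *external angle* of a polytope $K$ at a vertex $v$ is $\sigma\{u:x(K,u)=v\}$. These angles sum to one.

### 2.1 Gauss peeling

A *peeling* of a distribution $F$ is a family $(K_t)_{0<t<1}$ of nonempty compact convex sets such that
$$K_t=\bigcap_{s<t}K_s\quad\text{for all }t,\qquad x(K_T,U)\sim F .$$
The *Gauss depth* is
$$GD(x;F)=\int_0^1 I(x\in\operatorname{int}K_t)\,dt .$$

If $F$ has finite support, a peeling is obtained as follows. Take the convex hull of the points that still have mass, and let each vertex lose mass at a rate equal to its external angle. Update the hull whenever a vertex is exhausted. All mass is gone at time one, and $K_t$ is the hull just before time $t$.

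In the smooth case, $\partial K_t$ moves inward with speed proportional to its Gauss curvature divided by the density [2]. For $d=1$ and continuous $F$, we have $GD(x;F)=2\min\{F(x),1-F(x)\}$, twice the halfspace depth.

**Lemma 1.** *Every distribution $F$ on $\mathbb R^d$ has exactly one peeling. Moreover:*

*(a) $GD$ has convex upper level sets, vanishes at infinity and is invariant under similarities.*

*(b) For all $x$ outside a Lebesgue null set depending only on $F$, $GD(x_k;F_k)\to GD(x;F)$ whenever $x_k\to x$ and $F_k\to F$ weakly.*

*(c) If $X\sim F\in\mathcal A$, then $GD(X;F)$ is uniform on $(0,1)$. Hence $GD(\cdot;F)$ is its own rank function.*

For positive densities on a convex body, existence and uniqueness in transport form are Theorems 2.1 and 3.4 of [2]. We also need empirical distributions, so we include a short proof.

### 2.2 Assumptions

Let $D$ be defined on a class $\mathcal P$ with $\mathcal M\subset\mathcal P\subset\mathcal A$.

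- **A1.** For $F\in\mathcal P$, the sets $\{x:D(x;F)\ge c\}$ are convex.
- **A2.** For $X\sim F\in\mathcal P$, the law of $D(X;F)$ has no atoms.
- **A3.** For $F\in\mathcal M$, $R(gx;F\circ g^{-1})=R(x;F)$ for every similarity $gx=\rho Ox+b$, where $\rho>0$ and $O$ is orthogonal.
- **A4.** If $F_k,F\in\mathcal M$, $F_k\to F$ in total variation, and all moments of $F_k$ converge to those of $F$, then $D(x;F_k)\to D(x;F)$ for almost every $x$.

**Remark 1.** By A1, $R(\cdot;F)$ has convex upper level sets. By A2, $R(X;F)$ is uniform. By A2 and dominated convergence, A4 also gives $R(\cdot;F_k)\to R(\cdot;F)$ almost everywhere. Lemma 1 shows that $GD$ satisfies A1–A4 with $\mathcal P=\mathcal A$.

**Remark 2.** Uniqueness fails without A1. Suppose points are ranked by density, with no ties, and let $f,g$ be the densities of $F,G$. Then
$$Q(F,G)+Q(G,F)-1=\iint_{f(x)<f(y),\;g(x)>g(y)}\{f(x)g(y)-f(y)g(x)\}\,dx\,dy\le0 .$$
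At a normal distribution, every affine invariant depth satisfying A1 and A2 ranks points by density. Comparisons of two normal populations therefore never reveal a failure of (1) for such depths.

### 2.3 Main results

Define a quadratic version of the index by
$$Q_2(F,G)=\int\big[1-\{1-R(y;F)\}^2\big]\,dG(y).$$
This is the probability that a draw from $G$ is at least as deep in $F$ as the shallower of two draws from $F$. Under A2, $Q_2(F,F)=2/3$.

**Theorem 1.** *Let $D=GD$, and let $F,G\in\mathcal A$ have peelings $(K_t)$ and $(L_s)$.*

*(a) $Q(F,G)+Q(G,F)\le1$, with equality if and only if $K_t\cup L_s$ is convex for all $s,t$.*

*(b) $Q_2(F,G)+Q_2(G,F)\le4/3$, with equality if and only if $F=G$.*

**Theorem 2.** *Under A1–A4, the following are equivalent.*

*(i) $\min\{Q(F,G),Q(G,F)\}\le1/2$ for all $F,G\in\mathcal P$.*

*(ii) $Q(F,G)\,Q(G,F)\le1/4$ for all $F,G\in\mathcal P$.*

*(iii) $Q(F,G)+Q(G,F)\le1$ for all $F,G\in\mathcal P$.*

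*(iv) For every $F\in\mathcal P$, $R(\cdot;F)=GD(\cdot;F)$ Lebesgue almost everywhere.*

Taking $\mathcal P=\mathcal M$ gives the following consequence.

**Corollary 1.** *Suppose that $D$ satisfies A1–A4 and that the identity in (iv) fails for some $F\in\mathcal M$. Then there are two finite normal mixtures whose indices both exceed $1/2$. Suppose also that the $Q$ statistics are consistent at this pair. Then a test that rejects when their minimum, product or sum is below a critical value tending to $1/2$, $1/4$ or $1$, respectively, has power tending to zero.*

For affine invariant depths the failure is explicit, and A2 and A4 are not needed.

**Theorem 3.** *Let $d\ge2$ and $\eta>0$. There are $F,G$ with smooth positive densities and all moments finite such that*
$$\min\{Q(F,G),Q(G,F)\}\ge\frac{d+1}{2d+1}-\eta$$
*for every affine invariant depth with convex upper level sets that is defined at $F$ and $G$.*

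In the plane the constant is $3/5$. Thus convexity, affine invariance and coherence are incompatible when $d\ge2$.

### 2.4 Verification of assumptions

We consider the five depths treated in [6], with $\mathcal P=\mathcal M$. Under A1 a level set of $D$ is a difference of convex sets. So A2 holds as soon as $D(\cdot;F)$ is constant on no open set.

**Example 1 (Euclidean and Mahalanobis depth).** The central regions are balls or ellipsoids determined by the first two moments, so A1–A4 hold. These depths are not coherent in any dimension. To see this for $d=1$, add a small normal noise to the example of Section 1. The same example, placed on a line, handles Euclidean depth in $\mathbb R^d$. Theorem 3 handles Mahalanobis depth for $d\ge2$.

**Example 2 (Halfspace depth).** A1 and A3 are standard. Moving a point into a minimizing halfspace lowers its depth, which gives A2. The depth is Lipschitz in total variation, which gives A4. By Theorems 1 and 3, halfspace depth is coherent on $\mathcal A$ if and only if $d=1$.

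**Example 3 (Projection depth).** With the median and the MAD, outlyingness is an affine invariant maximum of nonconstant affine functions. This gives A1–A3. In A4 the limit has a positive density, so the projected medians and MADs converge uniformly in the direction. For $d\ge2$, Theorem 3 applies. For $d=1$, the central intervals are symmetric about the median, so (iv) fails at asymmetric mixtures.

**Example 4 (Spatial depth).** Here A1 can fail, so we argue directly for $d\ge2$. Let $|e|=1$ and $F=(\delta_e+\delta_{-e})/2$. Let $G$ put mass $b$ uniformly on the sphere of radius $1+\delta$ and mass $1-b$ at the origin. Convolve both with $\mathcal N(0,\tau^2I)$, and let $\tau\to0$ and then $\delta\to0$.

Depth in $G$ decreases radially, so $\liminf Q(G,F)\ge b$. Outlyingness in $F$ tends to $0$ at the origin, and to $1/\sqrt2$ on the sphere by Thales' theorem. At $X\sim F$ it tends in law to $|e+w|/2$, where $w$ is the spatial rank of a standard normal vector. Hence $\liminf Q(F,G)\ge1-b+bc$ with $c=\mathbb P(|e+w|>\sqrt2)>0$. For $b=1/(2-c)$, both bounds exceed $1/2$.

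### 2.5 Sample variants

The sample Gauss depth has ties, which we break as follows. List the $N=m+n$ pooled points in an order that ignores their labels, for instance by distance from the pooled mean. Start with all points in a set $W$ and with $A=\emptyset$. While $W\neq\emptyset$, do one of two things.

1. If some point of $W$ is not interior to $\operatorname{conv}(A\cup W)$, remove the first such point from $W$ and give it the next rank. If it is an $X_i$, put it in $A$ with mass $1/m$.
2. Otherwise, peel $A$ as in Section 2.1 until a vertex is exhausted, and delete the exhausted points from $A$.

Let $m\widehat R_j$ be the number of $X_i$ ranked before $Y_j$. For $r=1,2$, put
$$\varphi_r(t)=1-(1-t)^r,\qquad \widehat Q_r=\frac1n\sum_{j=1}^n\varphi_r(\widehat R_j).$$
Let $\widehat Q_r^*$ be the same statistic with the samples exchanged, and write $Q_1=Q$.

**Theorem 4.** *Let $D=GD$ and $F,G\in\mathcal A$. In (c) and (d), let $m,n\to\infty$ with $m/n$ tending to a positive constant.*

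*(a) The points are ranked in nondecreasing order of $GD(\cdot;F_m)$. Thus $\widehat Q_1$ is $Q(F_m,G_n)$ with ties broken.*

*(b) If $F=G$, the ranks of the $Y_j$ form a uniformly random subset of $\{1,\dots,N\}$ of size $n$. In particular, $mn\widehat Q_1$ has the Mann–Whitney null law for all $m,n,d$.*

*(c) $\widehat Q_r\to Q_r(F,G)$ almost surely.*

*(d) If $F=G$, then*
$$\widehat Q_r-\frac r{r+1}=\frac1n\sum_{j=1}^n\varphi_r\big(GD(Y_j;F)\big)-\frac1m\sum_{i=1}^m\varphi_r\big(GD(X_i;F)\big)+o_p(N^{-1/2}).$$

The leading term in (d) changes sign when the samples are exchanged, and $\operatorname{Var}\varphi_2(T)=4/45$. Together with (c) and Theorem 1(b), this proves the next result.

**Corollary 2.** *The statistic*
$$M^{(2)}_{m,n}=\Big[\frac4{45}\Big(\frac1m+\frac1n\Big)\Big]^{-1/2}\Big[\frac23-\min(\widehat Q_2,\widehat Q_2^*)\Big]$$
*converges in law to $|\mathcal N(0,1)|$ for every $F=G\in\mathcal A$. It tends to $+\infty$ almost surely for all distinct $F,G\in\mathcal A$.*

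**Remark 3.** No moment, smoothness or support condition is used. Part (b) rests on the principle of statistically equivalent blocks [13, 1]. Distribution-free and universally consistent tests are known from optimal transport ranks [5]. Corollary 2 shows that two scalar depth indices are enough for universal consistency.

## 3 Conclusion and discussion

The requirement that two populations cannot each be deeper than the other determines a convex depth ranking completely. The one-sided variants of the $Q$ statistic can therefore have power zero for the usual multivariate depths, however accurately their null laws are approximated. Gauss depth removes this defect, and by Theorem 3 its lack of affine invariance is unavoidable.

We have not determined the order of the remainder in Theorem 4(d), which an asymptotic calibration of the sum statistic would need. Finite-sample power and computation in high dimensions also remain to be studied.

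## 4 Appendix

### 4.1 Lemmas and their proofs

**Proof of Lemma 1.** *Uniqueness.* The argument is a measure-theoretic form of the comparison in [2, Theorem 3.4]. Let $(K_t)$ and $(L_t)$ be peelings of $F$, and put $X=x(K_T,U)$ and $Y=x(L_T,U)$. Fix $t$ and set
$$\alpha=\mathbb P(X\in\cdot\,,\,T>t),\qquad\beta=\mathbb P(Y\in\cdot\,,\,T>t).$$
These measures are carried by $K_t$ and $L_t$, respectively. So a Borel set $B$ maximizing $(\alpha-\beta)(B)$ can be chosen inside $K_t$.

Let $E=\bigcup_{s\le t}(K_s\setminus L_s)$. By left continuity it suffices to use $s=t$ and rational $s$, so $E$ is Borel. It misses $L_t$, so $\beta(E)=0$. Put $B'=B\cup E$. Since $X$ and $Y$ have the same law,
$$(\alpha-\beta)(B)\le(\alpha-\beta)(B')=\mathbb P(Y\in B',T\le t)-\mathbb P(X\in B',T\le t).$$

Suppose $T\le t$ and $Y\in B'$. Then $Y\in K_T$. This is clear if $Y\in B$, and if $Y\in K_s\setminus L_s$, then $s>T$ because $Y\in L_T$. Almost surely, therefore, either $X=Y$ or $U\cdot X>U\cdot Y$. In the second case $X\in K_T\setminus L_T\subset E$. In both cases $X\in B'$.

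The displayed difference is thus at most zero, and $\alpha\le\beta$. Hence $x(K_s,u)\in L_t$ for almost all $(s,u)$ with $s>t$. Comparing support functions and using monotonicity gives $K_s\subset L_t$ for all $s>t$. Left continuity gives $K_s\subset L_s$, and symmetry gives equality.

*Existence and stability.* Let $F_k\to F$ weakly, and let $(K^k_t)$ be a peeling of $F_k$. If $z\in K_t^k$ and $T\le t$, then $|x(K_T^k,U)|\ge U\cdot z$. Thus
$$F_k\{x:|x|\ge|z|/2\}\ge t\,\sigma\{u:u_1\ge1/2\}.$$
By tightness, the sets $K_t^k$ are bounded uniformly in $k$. Blaschke's selection theorem gives a subsequence along which $K_t^k\to K_t'$ for every rational $t$.

Put $K_t=\bigcap_{s<t,\,s\in\mathbb Q}K'_s$. This monotone family has countably many discontinuities, since each is a jump of the mean width. At all other $t$, monotonicity gives $K_t^k\to K_t$. Hence $x(K_T^k,U)\to x(K_T,U)$ almost surely, and $(K_t)$ is a peeling of $F$.

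Taking $F_k$ finitely supported proves existence. By uniqueness, for any $F_k\to F$ the whole sequence $K^k_t$ converges to $K_t$ at every continuity point $t$.

*Properties.* Part (a) follows from the definition and uniqueness. By Fubini's theorem, for almost every $x$ the set $\{t:x\in\partial K_t\}$ is null. For such $x$, we have $I(x_k\in\operatorname{int}K_t^k)\to I(x\in\operatorname{int}K_t)$ for almost every $t$. This proves (b). For such $x$ we also have $GD(x;F)\ge t$ if and only if $x\in K_t$.

Finally, $X=x(K_T,U)$ lies in $K_t$ if $T\ge t$, and outside $\operatorname{int}K_t$ if $T<t$. So $F(\operatorname{int}K_t)\le1-t\le F(K_t)$. For $F\in\mathcal A$ these are equalities, which proves (c). ∎

In Lemmas 2–4 we assume A1–A4, and all polytopes have nonempty interior. We use one consequence of A2 twice: if a measure $\nu$ satisfies $\nu\le\mu\in\mathcal M$, then the image of $\nu$ under $R(\cdot;\mu)$ has density at most one.

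**Lemma 2.** *Let $F\in\mathcal M$, $0<\varepsilon\le1$, and let $K_1\supset\dots\supset K_M$ be polytopes. There are $\tau_k\to0$ and distributions*
$$\mu_k=(1-\varepsilon)F+\frac\varepsilon M\sum_{j=1}^MH_{jk},$$
*with $H_{jk}$ a mixture of the laws $\mathcal N(v,\tau_k^2I)$ over the vertices $v$ of $K_j$, such that*
$$\liminf_k\ \inf_{x\in C}R(x;\mu_k)\ge j\varepsilon/M\quad\text{for every }j\text{ and every compact }C\subset\operatorname{int}K_j.$$

**Proof.** Put $t_j=j\varepsilon/M$ and fix $0<\delta<t_1$. Choose $q$ so large that
$$c=\min_j\Big\{\frac{t_j^q}{q+1}-(t_j-\delta)^q\Big\}>0 .$$
For $\tau>0$, let $\gamma_v=\mathcal N(v,\tau^2I)$. Given probability vectors $p=(p_1,\dots,p_M)$ on the $M$ vertex sets, put
$$H_j=\sum_vp_j(v)\gamma_v,\qquad\mu=(1-\varepsilon)F+\frac\varepsilon M\sum_jH_j,\qquad b_v(p)=\int R(x;\mu)^q\,d\gamma_v(x).$$
Each $b_v$ is continuous by Remark 1. By Kakutani's fixed point theorem, there is $p$ such that every $p_j$ is supported on the vertices of $K_j$ minimizing $b_v(p)$. Call this minimum $\beta_j$, so that $\beta_j=\int R(x;\mu)^q\,dH_j(x)$.

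The measure $(\varepsilon/M)\sum_{i\le j}H_i\le\mu$ has mass $t_j$. Therefore
$$\frac\varepsilon M\sum_{i\le j}\beta_i\ge\frac{t_j^{q+1}}{q+1},$$
and $\beta_i\ge t_j^q/(q+1)$ for some $i\le j$. For every vertex $v$ of this $K_i$, we get $\gamma_v\{R(\cdot;\mu)\ge t_j-\delta\}\ge c$.

The convex set $\{R(\cdot;\mu)\ge t_j-\delta\}$ thus comes within $C_0\tau$ of every vertex of $K_i\supset K_j$, where $C_0$ depends only on $c$ and $d$. Now let $\delta\to0$, and let $\tau\to0$ so fast that $C_0\tau\to0$. ∎

**Lemma 3.** *If (2) holds on $\mathcal M$, then so does (1).*

**Proof.** We join $F$ to $G$ in small steps and surround each distribution with many thin shells. A tiny dilation then shifts value from one index to the other, which lets us apply (2) at each step.

Fix $F,G\in\mathcal M$ and a large integer $J$. Put
$$\varepsilon=2J^{-1/2},\qquad\kappa=J^{-3},\qquad\nu_i=F+\frac iJ(G-F)\quad(0\le i\le J),\qquad K=[-\log J,\log J]^d .$$
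For large $J$, normal tail bounds give $\nu_i(K^c)\le\kappa/4$ for all $i$.

For an integer $M$, let $\rho=2^{1/M^2}$ and $K_j=\rho^{2(M+1-j)}K$ for $1\le j\le M$. Write $\nu^{(h)}$ for the image of a measure $\nu$ under $x\mapsto\rho^hx$. Below, $h$ ranges over the odd integers with $|h|<2M$. Choose $M$ so large that $\varepsilon^2/M\le\kappa$ and every $\nu_i^{(h)}$ is within $\kappa/4$ of $\nu_i$ in total variation. Set
$$c_h=M^{-2}\#\{(j,j'):\rho^hK_{j'}\subset\operatorname{int}K_j\}=M^{-2}\#\{(j,j'):h<2(j'-j)\}.$$
Then $c_{-h}=1-c_h$, and $c_h$ decreases from $1$ to $0$ in steps of at most $1/M$.

Apply Lemma 2 to each $\nu_i$. Taking sufficiently late terms gives $\mu_i=(1-\varepsilon)\nu_i+\varepsilon H_i\in\mathcal M$, where the components of $H_i$ have $\tau\le1$, such that the functions $R_i=R(\cdot;\mu_i)$ satisfy
$$R_i\ge\varepsilon-\kappa/4\ \text{ on }K,\qquad\int R_i\,dH_{i'}^{(h)}\ge\varepsilon c_h-\kappa/4\quad\text{for all }i,i',h .$$
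The restriction of $(1-\varepsilon)\nu_i$ to $K$ is dominated by $\mu_i$ and has mass at least $1-\varepsilon-\kappa/4$. Hence
$$(1-\varepsilon)\int R_i\,d\nu_i\ge\int_{\varepsilon-\kappa/4}^{1-\kappa/2}s\,ds\ge\frac{1-\varepsilon^2}2-\frac\kappa2 .$$
Put $\psi_i=(1-\varepsilon)\int R_i\,d(G-F)\in[-1,1]$. Combining these bounds gives
$$Q(\mu_i,\mu_{i'}^{(h)})\ge\frac12+\frac{i'-i}J\psi_i+\varepsilon^2\Big(c_h-\frac12\Big)-\kappa. \tag{3}$$

Fix $i<J$. Since $\varepsilon^2=4/J$ and $\varepsilon^2/M\le\kappa$, some $h$ satisfies
$$\kappa<\psi_i/J+\varepsilon^2(c_h-1/2)\le2\kappa .$$
By (3), $Q(\mu_i,\mu_{i+1}^{(h)})>1/2$. Then (2), A3 and (3) give
$$\frac12\ge Q(\mu_{i+1}^{(h)},\mu_i)=Q(\mu_{i+1},\mu_i^{(-h)})\ge\frac12+\frac{\psi_i-\psi_{i+1}}J-3\kappa .$$
Summing over $i$ yields $\psi_0-\psi_J\le3/J$.

Let $J\to\infty$. Then $\mu_0\to F$ and $\mu_J\to G$ in total variation. All moments converge too, because the added components have total mass $2J^{-1/2}$ and means in $4K$. By Remark 1, $\psi_0\to Q(F,G)-1/2$ and $\psi_J\to1/2-Q(G,F)$. This proves (1). ∎

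Call a distribution $p$ on the vertices of a polytope $K$ *balanced* if there are $\mu_k\in\mathcal M$ with $\mu_k\to p$ weakly and $R(\cdot;\mu_k)\to1$ uniformly on compact subsets of $\operatorname{int}K$. By Lemma 2 with $M=\varepsilon=1$, and passing to a subsequence, every polytope has a balanced distribution. By A3, similarities carry balanced distributions to balanced distributions.

**Lemma 4.** *If (1) holds on $\mathcal M$, then a balanced distribution gives each vertex its external angle.*

**Proof.** Let $p$ and $p'$ be balanced for $K$ and $L$. Passing to the limit in (1) gives
$$p(\operatorname{int}L)+p'(\operatorname{int}K)\le1. \tag{4}$$
For a vertex $v$ of $K$, let $C(K,v)$ be the compact set of $u\in S^{d-1}$ for which $v$ maximizes $u\cdot z$ over $K$. Let $C^\circ(K,v)$ be the open set of $u$ for which $v$ is the only maximizer.

*Step 1. If $C(K,v)\subset C^\circ(L,w)$, then $p(v)\le p'(w)$.*

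For each vertex $w'\ne w$ of $L$, we have $u\cdot(w'-w)<0$ for all $u\in C(K,v)$. By polarity, $w'-w$ is interior to the cone generated by $K-v$. The same holds for $w'-z$ if $z\in\operatorname{int}L$ is close to $w$. For large $\rho$, the polytope $z+\rho(K-v)$ then contains every such $w'$ in its interior, while its vertex $z$ lies in $\operatorname{int}L$. Applying (4) to this polytope and $L$ gives $p(v)+1-p'(w)\le1$.

*Step 2. A family of reference polytopes.*

Fix $\delta>0$. Choose unit vectors $w_1,\dots,w_k$ so dense that their hull contains $0$ in its interior and all its sets $C(\cdot,w_j)$ have diameter less than $\delta$. Take an integer $M\ge k/\delta$. For $a\in\{0,\dots,M\}^k$, let
$$W_a=\operatorname{conv}\{(1+\theta a_j)w_j:1\le j\le k\}.$$
Here $\theta>0$ is so small that all $k$ points are vertices and the two preceding properties persist.

Write $C_j(a)$ and $C_j^\circ(a)$ for the direction sets at the $j$th vertex. Let $e_j$ be the $j$th coordinate vector of $\mathbb Z^k$. Since $u\cdot w_j>0$ on $C_j(a-e_j)$,
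$$C_j(a-e_j)\subset C_j^\circ(a). \tag{5}$$

Choose a balanced $p_a$ for each $W_a$. As $a$ ranges over $\{1,\dots,M\}^k$, the averages of $p_{a-e_j}(j)$ and $p_a(j)$ differ by at most $1/M$. Also $\sum_jp_a(j)=1$. Hence for some $a$, the numbers $q_j=p_{a-e_j}(j)$ satisfy $\sum_jq_j\ge1-\delta$. Fix this $a$ and put $C_j=C_j(a-e_j)$.

*Step 3. Rounding a corner.*

Let $p$ be balanced for $K$ and let $v$ be a vertex. We may assume $0\in\operatorname{int}K$. For an orthogonal matrix $O$, put $\mathcal J(O)=\{j:OC_j\subset C^\circ(K,v)\}$.

Let $L$ be the convex hull of the points $(1+\tau)v'$, for the vertices $v'\ne v$ of $K$, together with the points
$$z_j=(1-\tau)v+\tau^2(1+\theta a_j)Ow_j,\qquad1\le j\le k.$$
For small $\tau>0$, every $z_j$ lies in $\operatorname{int}K$. Also $0\in\operatorname{int}L$, so every $v'\neq v$ lies in $\operatorname{int}L$. By (5) and compactness of $C_j$, for small $\tau$ and $j\in\mathcal J(O)$ the point $z_j$ is a vertex of $L$ with $OC_j\subset C^\circ(L,z_j)$.

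Let $p'$ be balanced for $L$. Step 1, applied to $OW_{a-e_j}$ and $L$, gives $p'(z_j)\ge q_j$ for $j\in\mathcal J(O)$. Then (4) gives
$$p(v)\ge\sum_{j\in\mathcal J(O)}q_j .$$

Let $B_\delta$ be the set of directions whose $\delta$-neighborhood in $S^{d-1}$ lies in $C^\circ(K,v)$, and pick $u_j\in C_j$. If $Ou_j\in B_\delta$, then $j\in\mathcal J(O)$. Averaging over Haar distributed $O$ gives $p(v)\ge(1-\delta)\sigma(B_\delta)$. Letting $\delta\to0$ shows that $p(v)$ is at least the external angle at $v$. Both sum to one over the vertices, so they are equal. ∎

**Lemma 5.** *Let $G\in\mathcal A$. Let $R:\mathbb R^d\to[0,1]$ have convex upper level sets and be uniformly distributed under $G$. Suppose that*
$$\min\Big\{\int GD(y;F)\,dG(y),\ \int R\,dF\Big\}\le\frac12\quad\text{for all }F\in\mathcal M. \tag{6}$$
*Then $R=GD(\cdot;G)$ Lebesgue almost everywhere.*

**Proof.** Write $R^*=GD(\cdot;G)$. The class $\mathcal M$ is dense in $\mathcal A$ in total variation, so Lemma 1(b) extends (6) to all $F\in\mathcal A$. We claim that no $H\in\mathcal A$ satisfies
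$$\int R\,dH>\frac12>\int R^*\,dH. \tag{7}$$
Otherwise put $F=(1-\varepsilon)G+\varepsilon H$, so that $\int R\,dF>1/2$. For small $\varepsilon$, Lemma 1(b) gives $\int GD(\cdot;F)\,dH<1/2$. Since $\int GD(\cdot;F)\,dF=1/2$, it follows that $\int GD(\cdot;F)\,dG>1/2$. This contradicts (6).

Take $dH=(1+R-R^*)\,dG$. Since $R$ and $R^*$ are both uniform under $G$, this is a probability measure, and the two integrals in (7) equal $\frac12\pm\frac12\int(R-R^*)^2dG$. Hence $R=R^*$ $G$-almost everywhere.

Next suppose that some $H_0\in\mathcal A$ is carried by $\{R>R^*\}$. Because $R^*$ is uniform under $G$, there is a distribution $H_1\ll G$ with
$$\int R\,dH_1=\int R^*dH_1=1-\frac12\int(R+R^*)\,dH_0\in(0,1).$$
Then $H=(H_0+H_1)/2$ satisfies (7), which is impossible. So $R\le R^*$ Lebesgue almost everywhere.

Finally, let $(L_s)$ be the peeling of $G$. The convex set $\{R\ge t\}$ contains $G$-almost every point of $L_t$. It therefore contains $x(L_s,u)$ for almost all $(s,u)$ with $s>t$. So its closure contains $L_s$, and the set itself contains $\operatorname{int}L_s$, for all $s>t$. Thus $R\ge R^*$ everywhere. ∎

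### 4.2 Proofs of the theorems

**Proof of Theorem 1.** (a) Put $X=x(K_T,U)$ and $Y=x(L_{T'},U)$, with the same direction $U$. Since $Y$ is independent of $T$, and $X$ of $T'$, Lemma 1(c) gives
$$Q(F,G)=\mathbb P(Y\in\operatorname{int}K_T),\qquad Q(G,F)=\mathbb P(X\in\operatorname{int}L_{T'}).$$
The first event implies $U\cdot Y<U\cdot X$, and the second implies the reverse. So they are disjoint. Boundaries of convex sets are null, and therefore
$$1-Q(F,G)-Q(G,F)=\mathbb P(Y\notin K_T,\ X\notin L_{T'})\ge0 .$$

For the equality case, we show that $K\cup L$ is convex if and only if, for almost every $u$, either $x(L,u)\in K$ or $x(K,u)\in L$. This is enough, because left continuity extends convexity of $K_t\cup L_s$ from almost all $(t,s)$ to all $(t,s)$.

If $K\cup L$ is convex, the segment from $x(K,u)$ to $x(L,u)$ contains a point $z\in K\cap L$. If, say, $h_L(u)\le h_K(u)$, then $u\cdot z\ge h_L(u)$, so $x(L,u)=z\in K$.

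Conversely, the condition on $u$ gives $\min(h_K,h_L)=h_{K\cap L}$, which is a convex function. Suppose that some point, say $0$, lies in $\operatorname{conv}(K\cup L)$ but not in $K\cup L$. The open sets $\{h_K<0\}$ and $\{h_L<0\}$ are then nonempty and disjoint. Their union is the convex set $\{h_{K\cap L}<0\}$, which contradicts connectedness.

(b) We have $Q_2(F,G)=2\,\mathbb E[(1-T)I(Y\in\operatorname{int}K_T)]$, and similarly for $Q_2(G,F)$. The two events are disjoint, so
$$Q_2(F,G)+Q_2(G,F)\le2\,\mathbb E\max(1-T,1-T')=4/3 .$$
Equality forces $Y\in K_T$ almost surely on $\{T<T'\}$. Then $L_s\subset K_t$ for all $t<s$, and hence $L_s\subset K_s$. By symmetry the peelings coincide, so $F=G$. The converse follows from $Q_2(F,F)=2/3$. ∎

**Proof of Theorem 2.** Theorem 1 gives (iv)⇒(iii), and (iii)⇒(ii)⇒(i) is elementary. Assume (i). By Lemma 3, (1) holds on $\mathcal M$, so Lemma 4 applies.

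Fix $G\in\mathcal M$, and let $\underline R$ be the lower semicontinuous envelope of $R(\cdot;G)$. The two functions agree outside the boundaries of the convex sets $\{R(\cdot;G)\ge q\}$, $q\in\mathbb Q$, and hence almost everywhere.

For a polytope $K$, apply (1) to $G$ and the sequence $\mu_k$ that defines a balanced distribution. By Lemma 4, $\mu_k$ converges to the law of $x(K,U)$. The portmanteau theorem gives
$$G(K)+\mathbb E\,\underline R\big(x(K,U)\big)\le1. \tag{8}$$
Approximation by polytopes and Fatou's lemma extend (8) to all convex bodies.

Let $(K_t)$ be the peeling of some $F\in\mathcal M$. Put $K=K_t$ in (8) and integrate over $t$. This yields
$$\int GD(y;F)\,dG(y)+\int R(x;G)\,dF(x)\le1 .$$
So (6) holds, and Lemma 5 proves the identity in (iv) for every distribution in $\mathcal M$.

Now let $G\in\mathcal P$. For $F\in\mathcal M$, we have just shown that $Q(F,G)=\int GD(y;F)\,dG(y)$. Thus (i) gives (6) with $R=R(\cdot;G)$, and Lemma 5 applies again. ∎

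**Proof of Theorem 3.** Fix $\delta>0$. There is a simplex $\Delta$ with a vertex $v_0$ such that $|v_0|<1$ and $\sigma(\operatorname{int}\Delta)>1-\delta$. To obtain it, take $v_0$ on the first axis just below $1$, and let the other vertices span a very large simplex around that axis in the hyperplane $\{x_1=-2\}$. This uses $d\ge2$. Choose a compact $C\subset\operatorname{int}\Delta$ with $\sigma(\operatorname{int}C)>1-\delta$.

Let $\Gamma$ be the finite group of affine maps that permute the vertices of $\Delta$. Let $F$ be the average over $\Gamma$ of the images of $\mathcal N(v_0,\tau^2I)$. Let $\sigma'$ be uniform on a centered sphere that strictly surrounds $\Delta$, and put
$$b=\frac{d+1}{2d+1},\qquad G=\{b\sigma+(1-b)\sigma'\}*\mathcal N(0,\tau^2I).$$

For any depth as in the theorem, $D(\cdot;F)$ is constant on $\Gamma$-orbits. For $x$ in a fixed neighborhood $V$ of the vertex set, the convex hull of the orbit of $x$ contains $C$. So every point of $C$ is at least as deep as every point of $V$, and $Q(F,G)\ge F(V)G(C)$. As $\tau\to0$, the lower limit of this bound is at least $b(1-\delta)$.

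By rotation invariance and convexity, $D(x;G)$ is a nonincreasing function of $|x|$. Hence $Q(G,F)\ge\mathbb P(|X|\le|Y|)$ for independent $X\sim F$ and $Y\sim G$. The lower limit of this bound is at least $1-b+b/(d+1)=b$.

Neither bound depends on $D$. Take $\delta$ and then $\tau$ small. ∎

**Proof of Theorem 4.** (a) Whenever step 2 is used, $W$ is interior to $\operatorname{conv}(A\cup W)=\operatorname{conv}A$. This set is the hull of all $X_i$ with remaining mass, so the successive uses of step 2 run the peeling $(K_s)$ of $F_m$.

A point $z$ ranked at peeling time $t$ lies in $\operatorname{int}K_s$ for $s<t$. For $s>t$ it does not, since $K_s$ is contained in the set $\operatorname{conv}(A\cup W)$ at the moment of ranking. Thus $t=GD(z;F_m)$.

(b) Let $Z_k$ be the point of rank $k$, and let $\xi_k$ indicate that it belongs to the second sample. Given the unlabeled pooled set, all labelings are equally likely. The point $Z_k$ is determined by that set and $\xi_1,\dots,\xi_{k-1}$. Given this information, $\xi_k=1$ therefore has probability
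$$\lambda_k=\frac{n-\xi_1-\dots-\xi_{k-1}}{N-k+1}.$$
This is sampling without replacement. So $(\xi_k)$ is uniform over all arrangements and independent of the pooled set.

(c) Almost surely $F_m\to F$ and $G_n\to G$ weakly. Apply Lemma 1(b) and the extended continuous mapping theorem. The empirical law of the $GD(X_i;F_m)$ tends to the uniform law, and that of the $GD(Y_j;F_m)$ tends to the law of $GD(Y_1;F)$. The first convergence is uniform at the level of distribution functions. With (a), it gives $\max_j|\widehat R_j-GD(Y_j;F_m)|\to0$, and the claim follows.

(d) Put $V_k=GD(Z_k;F)$, and let $V_{(1)}<\dots<V_{(N)}$ be these values in increasing order. They are uniform order statistics determined by the pooled set. By (b), the pairs $(V_{(k)},\xi_k)$ are distributed as the ordered values and labels of two independent uniform samples. For those samples, $\widehat Q_r$ is the two-sample $V$-statistic with kernel $I\{y>\min(x_1,\dots,x_r)\}$. Its Hoeffding decomposition gives
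$$\widehat Q_r-\frac r{r+1}=\frac N{mn}\sum_k\varphi_r(V_{(k)})\Big(\xi_k-\frac nN\Big)+O_p(N^{-1}).$$
The asserted leading term is the same sum with $V_k$ in place of $V_{(k)}$. Put $c_k=\varphi_r(V_{(k)})-\varphi_r(V_k)$. It remains to show that $\sum_kc_k(\xi_k-n/N)=o_p(\sqrt N)$.

The values $\widehat V_k=GD(Z_k;F_m)$ are nondecreasing by (a). Sorting does not increase Euclidean distance, so
$$\sum_k(V_{(k)}-\widehat V_k)^2\le\sum_k(V_k-\widehat V_k)^2=o(N)\quad\text{almost surely}.$$
The last estimate follows from Lemma 1(b), as in (c). Since $\varphi_r$ is Lipschitz and $|c_k|\le1$, we get $\sum_k\mathbb Ec_k^2=o(N)$.

Each $c_k$ is determined by the pooled set and $\xi_1,\dots,\xi_{k-1}$. Hence $\sum_kc_k(\xi_k-\lambda_k)$ is a sum of martingale differences with second moment $o(N)$. The hypergeometric variance formula gives $\mathbb E(\lambda_k-n/N)^2\le(N-k+1)^{-1}$. Separating the last $\delta N$ terms and applying the Cauchy–Schwarz inequality,
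$$\mathbb E\Big|\sum_kc_k\Big(\lambda_k-\frac nN\Big)\Big|\le2\sqrt{\delta N}+\delta^{-1/2}\Big(\sum_k\mathbb Ec_k^2\Big)^{1/2}.$$
Divide by $\sqrt N$, and let $N\to\infty$ and then $\delta\to0$. ∎

## References

1. T. W. Anderson (1966). Some nonparametric multivariate procedures based on statistically equivalent blocks. In *Multivariate Analysis*, Academic Press.
2. V. I. Bogachev and A. V. Kolesnikov (2009). Mass transport generated by a flow of Gauss maps. *J. Funct. Anal.* 256; arXiv:0803.1436.
3. Y. Chen, W. Lin and X. Shi (2023). Multivariate two-sample test statistics based on data depth. arXiv:2306.04818.
4. Y. Chen, M. Gao, W. Lin, A. Jirasek, K. Milligan and X. Shi (2024). DEEPEAST technique to enhance power in two-sample tests via the same-attraction function. arXiv:2408.11003.
5. N. Deb and B. Sen (2023). Multivariate rank-based distribution-free nonparametric testing using measure transportation. *J. Amer. Statist. Assoc.* 118.
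6. M. Gao, Y. Chen, X. Shi and W. Yang (2024). $Q$ statistics in data depth: fundamental theory revisited and variants. arXiv:2407.09678.
7. F. Gnettner, C. Kirch and A. Nieto-Reyes (2024). Symmetrisation of a class of two-sample tests by mutually considering depth ranks including functional spaces. *Electron. J. Stat.* 18, 3021–3106.
8. F. Gul and W. Pesendorfer (2006). Random expected utility. *Econometrica* 74, 121–146.
9. R. Y. Liu and K. Singh (1993). A quality index based on data depth and multivariate rank tests. *J. Amer. Statist. Assoc.* 88, 252–260.
10. G. J. Minty (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29, 341–346.
11. C. Shen, Y. Fu, M. Chen and X. Shi (2025). Asymptotic linear dependence and ellipse statistics for multivariate two-sample homogeneity test. arXiv:2511.19381.
12. X. Shi, Y. Zhang and Y. Fu (2023). Two-sample tests based on data depth. *Entropy* 25, 238.
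13. J. W. Tukey (1947). Non-parametric estimation II. Statistically equivalent blocks and tolerance regions: the continuous case. *Ann. Math. Statist.* 18, 529–539.
14. Y. Zuo and X. He (2006). On the limiting distributions of multivariate depth-based rank sum statistics and related tests. *Ann. Statist.* 34, 2879–2896.
15. Y. Zuo and R. Serfling (2000). General notions of statistical depth function. *Ann. Statist.* 28, 461–482.
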